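# Below the Factor Two: Sharp Solution Bounds for Batch Selection in Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BatchRank (Chakraborty et al., KDD 2015) chooses $k$ of $n$ unlabeled samples from a symmetric non-negative score matrix $D$. It guarantees that the loss $f(m)=\|D\|_1-m^TDm$ of the batch is at most twice the optimum. To our knowledge, no better polynomial-time ratio has been published for this problem, which is also known as Min $k$-Vertex Cover. We give a randomized polynomial-time algorithm that selects exactly $k$ samples and improves the ratio for every such matrix. If the optimal loss is at least $\delta\|D\|_1$ and $\Lambda=\ln(1/\delta)$ is large, its ratio is

$$2-\frac{4\ln\Lambda-2\ln\ln\Lambda}{\Lambda}+O\!\left(\frac1\Lambda\right).$$

Under the Small-Set Expansion Hypothesis, we prove that this is optimal up to the $O(1/\Lambda)$ term, so both coefficients in the numerator are exact. With no assumption on the optimal loss, the same algorithm has ratio $2-\Omega(\log\log r/\sqrt{\log r})$, where $r=\min(k,n-k)$.

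**Keywords:** Active Learning, Approximation Algorithms, Semidefinite Programming, Small-Set Expansion

## 1. INTRODUCTION

A batch mode active learner must decide which $k$ samples of an unlabeled pool to send for annotation. Chakraborty, Balasubramanian, Sankar, Panchanathan and Ye [3] encode uncertainty and diversity in a symmetric non-negative matrix $D$. They seek the indicator vector $m$ of a batch that minimizes $f(m)=\|D\|_1-m^TDm$. Their main theorem states that the $k$ largest column sums of $D$ give a batch $\widehat m$ with $f(\widehat m)\le 2f(m^*)$, where $m^*$ is optimal.

Two facts limit any improvement. First, the analysis of ranking is tight. If $D$ is a perfect matching and $k=n/2$ is even, ranking may take one end of every edge and lose twice the optimum. Second, the Small-Set Expansion Hypothesis (SSEH) excludes any fixed ratio below 2 on all inputs [6]. The remaining question is how far below 2 an efficient algorithm can go, in terms of the parameters of the input.

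In this paper, we answer that question when the parameter is the relative optimal loss $f(m^*)/\|D\|_1$. Theorem 1 gives an algorithm, and Theorem 2 gives a hardness bound with the same two correction terms. Theorem 1 also gives a ratio below 2 that depends only on the batch size, however large the pool is. The algorithmic bounds use no complexity assumption. The algorithm is randomized and much slower than ranking, and our contribution is theoretical.

## 2. RELATED WORK

We first review the known guarantees for this objective and then the work on graph expansion from which our tools come.

**Batch Selection and Min $k$-Vertex Cover:** Minimizing $f$ amounts to choosing $n-k$ vertices of a weighted graph that touch the least edge weight. Gandhi and Kortsarz [6] give a 2-approximation and show that ratio $2-\epsilon$ is hard under SSEH for every fixed $\epsilon>0$. Approximation schemes are known with running time exponential in $n-k$ [8, 10]. Semidefinite methods for maximization under a cardinality constraint [5, 15] approximate $m^TDm$. Their error can be a constant fraction of $\|D\|_1$, which gives no useful ratio for $f$ when the optimal loss is small. The semidefinite method in the appendix of [3] does not preserve the batch size.

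**Small-Set Expansion:** Raghavendra, Steurer and Tetali [13] and Bansal et al. [2] round semidefinite programs with spreading constraints to find small non-expanding sets. Our Gaussian step is a version of the orthogonal separators of [4, 2], analyzed here without losing a constant in the exponent. Our random walk step adapts the trace argument of Arora, Barak and Steurer [1] and Steurer's local Cheeger inequality for expansion near one [16]; see also [9]. An exchange step turns the resulting sets into batches of the exact size, for arbitrary column sums.

SSEH is due to Raghavendra and Steurer [12]. Our reduction and its soundness analysis follow Raghavendra, Steurer and Tulsiani [14], whose method was also adapted to biased constraint problems in [7]. Theorem 3.5 of [14] loses a factor of two in the noise parameter, which would double our leading constant. We avoid this loss by using a single small set in the completeness case, where they construct a partition.

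## 3. PROPOSED FRAMEWORK

### 3.1 Problem Set-up

Let $D=(d_{ij})$ be a symmetric $n\times n$ matrix with non-negative rational entries. Let $1\le k<n$ and $r=\min(k,n-k)$. Sums over $i,j$ run over ordered pairs and include $i=j$. Write

$$d_i=\sum_j d_{ij},\qquad \mathrm{vol}(S)=\sum_{i\in S}d_i,\qquad D(S)=\sum_{i,j\in S}d_{ij}.$$

We describe a batch by the set $S$ of the $n-k$ samples that it *rejects*. Its loss is

$$f(S)=2\,\mathrm{vol}(S)-D(S).\tag{1}$$

Let $S^*$ be optimal and put $f^*=f(S^*)$. BatchRank rejects the set $S_0$ of the $n-k$ smallest column sums. Put $A=\mathrm{vol}(S_0)$ and $\theta=\max_{i\in S_0}d_i$. Since $0\le D(S)\le\mathrm{vol}(S)$,

$$A\le \mathrm{vol}(S^*)\le f^*\le f(S_0)\le 2A.\tag{2}$$

This recovers the theorem of [3]. If $A=0$ then $S_0$ is optimal, so we assume $A>0$. All constants in asymptotic notation are absolute.

### 3.2 A Semidefinite Relaxation

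Consider the following program in a symmetric matrix $X$ with diagonal entries $x_i=X_{ii}$:

$$\min_X\ 2\sum_i d_ix_i-\sum_{i,j}d_{ij}X_{ij}$$

$$\text{s.t.}\quad X\succeq0,\quad \sum_i x_i=n-k,\quad 0\le X_{ij}\le x_i\le1\ \ \forall i,j,\quad \sum_j d_jX_{ij}\le 2Ax_i\ \ \forall i.\tag{3}$$

Fix an optimal solution, and define $B$ and $\epsilon\in[0,1]$ by

$$B=\sum_i d_ix_i,\qquad \sum_{i,j}d_{ij}X_{ij}=(1-\epsilon)B.$$

On $V_+=\{i:x_i>0\}$, choose unit vectors $u_i$ with

$$\langle u_i,u_j\rangle=\rho_{ij}:=X_{ij}/\sqrt{x_ix_j}\in[0,1].$$

Sums involving $\rho_{ij}$ are restricted to $V_+$.

**LEMMA 1.** *We have $A\le B$ and $(1+\epsilon)B\le f^*$. Moreover,*

$$\sum_j d_j\rho_{ij}^2\le 2A\quad\text{for all } i\in V_+,\tag{4}$$

$$\sum_{i,j}d_{ij}X_{ij}(1-\rho_{ij})\le\epsilon B.\tag{5}$$

PROOF. The indicator of $S_0$ minimizes $\sum d_ix_i$ over all $x\in[0,1]^n$ with sum $n-k$, so $A\le B$. By (2), the matrix $1_{S^*}1_{S^*}^T$ is feasible, so $(1+\epsilon)B\le f^*$.

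Since $X_{ij}\le x_j$, we have $\rho_{ij}^2\le X_{ij}/x_i$, and the last constraint of (3) gives (4). Finally,

$$X_{ij}(1-\rho_{ij})\le\sqrt{x_ix_j}\,(1-\rho_{ij})\le\frac{x_i+x_j}{2}-X_{ij}.$$

Summing with weights $d_{ij}$ gives (5). □

In particular, $f(S_0)\le 2f^*/(1+\epsilon)$, so we need a better batch only when $\epsilon$ is small.

Let $q=\sum_{i\notin S_0}x_i=\sum_{j\in S_0}(1-x_j)$. Then $q\le r$, and

$$B-A=\sum_{i\notin S_0}(d_i-\theta)x_i+\sum_{j\in S_0}(\theta-d_j)(1-x_j),\tag{6}$$

where every summand is non-negative. Call the instance *critical* if $f^*\le1.1A$, $D(S_0)\le0.1A$ and $q\ge8$.

**LEMMA 2.** *In a critical instance, $\theta q\ge0.4A$. In any other instance, some set $S$ of size $n-k$ with $|S\setminus S_0|\le21$ has $f(S)\le1.9f^*$.*

PROOF. If $f^*>1.1A$ or $D(S_0)>0.1A$, take $S=S_0$. Assume neither holds. By (6),

$$\sum_{i,j}d_{ij}X_{ij}\le D(S_0)+2\sum_{i\notin S_0}d_ix_i\le0.1A+2(\theta q+B-A).$$

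The value of (3) is therefore at least $1.9A-2\theta q$. It is also at most $1.1A$, so $\theta q\ge0.4A$.

If $q<8$, then $\theta>A/20$ and $|S^*\setminus S_0|\le\mathrm{vol}(S^*)/\theta<22$. In that case take $S=S^*$. □

**Computational Considerations:** As is customary, we treat the semidefinite solution and Gaussian samples as exact. Exponentially small errors are absorbed by the slack in our bounds. In particular, if $X$ satisfies the linear constraints but only $X+\xi\,\mathrm{Id}\succeq0$, take the $u_i$ from the latter matrix. Then (4) still holds, and the bound in (5) increases by at most $2n\xi A$.

### 3.3 Rounding to an Exact Batch

We first show that a random set of bounded volume can be exchanged into $S_0$ while keeping a constant share of its internal weight.

**LEMMA 3.** *Let the instance be critical. Let $T$ be a random set with $\Pr[i\in T]\le x_i$ for all $i$, and with $\mathrm{vol}(T)\le10A$ always. From $T$ we can sample, in polynomial time, a set $S$ of size exactly $n-k$ with*

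$$\mathbb E f(S)\le2B-\mathbb E D(T)/180000.$$

PROOF. By Lemma 2, $|T\setminus S_0|\le10A/\theta\le25q$. Put $b=\lfloor q/4\rfloor$. Since $b\ge2$, we have $b-1\ge q/12$.

Let $I$ be a uniformly random subset of $T\setminus S_0$ of size $\min(b,|T\setminus S_0|)$. Any one or two given elements of $T\setminus S_0$ lie in $I$ with probability at least $300^{-2}$.

Given $T$ and $I$, the numbers $(1-x_j)|I|/q$ for $j\in S_0$ are at most $1/4$ and sum to the integer $|I|$. Draw $J\subseteq S_0$ of size exactly $|I|$ with these inclusion probabilities. Systematic sampling does this: lay intervals of these lengths end to end, and select those hit by a uniformly shifted copy of $\mathbb Z$. Put $S=(S_0\setminus J)\cup I$.

We have $\Pr[i\in I]\le x_i$ and $\Pr[j\in J]\le1-x_j$. Hence, by (6),

$$\mathbb E\,\mathrm{vol}(S)=A+\mathbb E\sum_{i\in I}(d_i-\theta)+\mathbb E\sum_{j\in J}(\theta-d_j)\le B.$$

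Given $T$ and $I$, any two samples both avoid $J$ with probability at least $1/2$. So each pair in $T$ lies in $S$ with probability at least $300^{-2}/2$. Now apply (1). □

**Gaussian Estimates:** Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put

$$\psi(y)=e^{-y/2}(1+y)^{-1/2}\qquad(y\ge0).$$

The function $\psi$ is convex and decreasing. Differentiation and the standard normal tail bounds give

$$\tfrac12\le-(\ln\psi)'\le1,\qquad \bar\Phi(t)=\Theta(\psi(t^2))\quad(t\ge0).\tag{7}$$

Let $g_1,g_2$ be standard normals with correlation $\rho\in[0,1]$, and let $\sigma=\sqrt{(1-\rho)/(1+\rho)}$. For $t\ge0$ we use the known estimate (see [17])

$$\bar\Phi(t)\bar\Phi(\sigma t)\le\Pr[g_1\ge t,\ g_2\ge t]\le2\bar\Phi(t)\bar\Phi(\sigma t).\tag{8}$$

To check it, note that by symmetry the probability equals $2\int_t^\infty\varphi(y)\bar\Phi(\sigma y)\,dy$. Since $\varphi/\bar\Phi$ is increasing, the derivative of $-\bar\Phi(y)\bar\Phi(\sigma y)$ lies between $\varphi(y)\bar\Phi(\sigma y)$ and twice that value. Integrating gives (8).

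The Gaussian tail bound for $g_1+g_2$ also gives

$$\Pr[g_1\ge t,\ g_2\ge t]\le e^{-t^2/(1+\rho)}.\tag{9}$$

**Packings:** A *packing* is a list of non-empty sets $U_a\subseteq V_+$ with weights $\lambda_a>0$ such that $\sum_{a:\,i\in U_a}\lambda_a\le x_i$ for all $i$. Its *width* is $\max_a\mathrm{vol}(U_a)$. We write $\lambda_{ij}=\sum_{a:\,i,j\in U_a}\lambda_a$, and note that $\sum_{i,j}d_{ij}\lambda_{ij}\le B$.

Let $\tau_1<\tau_2<\cdots$ be the distinct positive values of the $x_i$, and let $\tau_0=0$. The *level packing* consists of the sets $V_a=\{i:x_i\ge\tau_a\}$ with weights $\tau_a-\tau_{a-1}$. It has $\lambda_{ij}=\min(x_i,x_j)\ge X_{ij}$.

**LEMMA 4.** *There are absolute constants $c_0,L_0>0$ with the following property. Let the instance be critical, let $L\ge L_0$, and let a packing of width at most $e^LA$ be given. In time polynomial in $e^L$ and the size of the input and packing, we can sample a set $S$ of size $n-k$ with*

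$$\mathbb Ef(S)\le(2+L^{-2})B-c_0\sum_{i,j}d_{ij}\lambda_{ij}\,\psi\big(L(1-\rho_{ij})\big).$$

PROOF. Put $t=\sqrt{2L+6\ln L}$ and $p=\bar\Phi(t)=\Theta(e^{-t^2/2}/t)$. For a set $U$ of the packing, draw a standard Gaussian vector $g$ and let

$$P=\{i\in U:\langle g,u_i\rangle\ge t\}.$$

*Volume of one piece.* Fix $i\in U$ and divide the samples $l\in U$ into three groups.

- Those with $\rho_{il}>1/2$ have volume at most $8A$, by (4).
- Those with $t^{-2}<\rho_{il}\le1/2$ have volume at most $2At^4$, by (4). For each of them, (9) gives $\Pr[i,l\in P]\le e^{-2t^2/3}$.
- The rest have volume at most $e^LA$. For each of them, (9) gives $\Pr[i,l\in P]\le e^{1-t^2}$.

If $\mathrm{vol}(P)>9A$, the last two groups contribute more than $A$. By Markov's inequality, for large $L_0$,

$$\Pr[i\in P,\ \mathrm{vol}(P)>9A]\le2t^4e^{-2t^2/3}+e^{L+1-t^2}=p\cdot O\big(t^5e^{-t^2/6}+tL^{-3}\big)\le pL^{-2}.$$

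Let $P'=P$ if $\mathrm{vol}(P)\le9A$, and let $P'=\emptyset$ otherwise.

*Pairs in one piece.* We claim that, for an absolute constant $c_1\in(0,1]$ and all $i,j\in U$,

$$\Pr[i,j\in P']\ge p\,\big(c_1\psi(L(1-\rho_{ij}))-L^{-2}\big).\tag{10}$$

If $1-\rho_{ij}\le L^{-1/2}$, then $t^2(1-\rho_{ij})/(1+\rho_{ij})=L(1-\rho_{ij})+O(1)$. The claim then follows from (7), (8) and the volume estimate. Otherwise $\psi(L(1-\rho_{ij}))\le e^{-\sqrt L/2}\le L^{-2}$, and the right side of (10) is not positive.

*Union of pieces.* For each $U_a$, perform $\lfloor1/(4p)\rfloor\ge1/(8p)$ trials, with all trials independent. A trial returns a fresh copy of $P'$ with probability $\lambda_a\le1$, and the empty set otherwise. Let $T$ be the union of the returned pieces if that union has volume at most $10A$, and let $T=\emptyset$ otherwise.

The expected number of pieces containing $i$ is at most $x_i/4$. The expected sum of the volumes of the pieces is at most $B/4\le A/2$.

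Fix $i,j$ and one trial. With probability at least $1-\frac14-\frac12=\frac14$, the *other* pieces avoid $i$ and have total volume at most $A$. If in addition the fixed piece contains $i$ and $j$, then $i,j\in T$. These joint events are disjoint for different trials. Summing over the trials and using (10),

$$\Pr[i,j\in T]\ge\frac{\lambda_{ij}}{32}\big(c_1\psi(L(1-\rho_{ij}))-L^{-2}\big).$$

Sum with weights $d_{ij}$ and apply Lemma 3. □

### 3.4 Localization by Random Walks

The level packing has width at most $\|D\|_1$, which suffices for the bound in terms of $\delta$. For a bound in terms of $r$, we cut its sets into smaller ones.

Fix $0<\gamma\le1/2$ and an integer $s\ge1$, and put

$$\kappa=(1-\gamma)^2(40r)^{-1/(2s)}.$$

For $i,j\in V_+$, let $w_{ij}=d_{ij}$ if $\rho_{ij}\ge1-\gamma$ and at least one of $i,j$ lies outside $S_0$. Let $w_{ij}=0$ otherwise. Write $w(Q)=\sum_{i,j\in Q}w_{ij}$.

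**LEMMA 5.** *Let the instance be critical, and let $Q\subseteq V_+$ satisfy $w(Q)>\mathrm{vol}(Q)/2$. In time polynomial in $s$ and the input size, we can find a non-empty set $U\subseteq Q$ with*

$$\mathrm{vol}(U)\le128\,\kappa^{-1}(1-\gamma)^{-4s}A,\qquad w(U)\ge\kappa^2\,\mathrm{vol}(U)/128.$$

PROOF. Let $h_i=\sum_{j\in Q}w_{ij}$. Deleting a sample with $h_i\le d_i/4$ does not decrease $w(Q)-\mathrm{vol}(Q)/2$. After repeated deletions, we may therefore assume that $Q\neq\emptyset$ and $d_i/4<h_i\le d_i$ on $Q$.

*A large return probability.* Define matrices indexed by $Q$:

$$N_{ij}=w_{ij}/\sqrt{h_ih_j},\qquad Y_{ij}=\sqrt{h_ih_j}\,\rho_{ij}^2.$$

The matrix $N$ is symmetric and non-negative, has norm 1, and fixes the vector $(\sqrt{h_i})_i$. The matrix $Y$ is positive semidefinite by the Schur product theorem. It is similar to $(\rho_{ij}^2h_j)_{ij}$, whose row sums are at most $2A$ by (4). So its eigenvalues are at most $2A$. Also

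$$\mathrm{tr}\,Y=\sum_ih_i,\qquad \mathrm{tr}(NY)=\sum_{i,j}w_{ij}\rho_{ij}^2\ge(1-\gamma)^2\,\mathrm{tr}\,Y.$$

Jensen's inequality in an eigenbasis of $N$ now gives

$$2A\,\mathrm{tr}\,N^{2s}\ge\mathrm{tr}(N^{2s}Y)\ge(1-\gamma)^{4s}\sum_ih_i.$$

Since $N$ vanishes on pairs inside $S_0$,

$$\sum_{i\in Q\cap S_0}(N^{2s})_{ii}=\sum_{i\in Q\cap S_0}\ \sum_{j\in Q\setminus S_0}N_{ij}(N^{2s-1})_{ji}\le\sum_{j\in Q\setminus S_0}(N^{2s})_{jj}.$$

So $Q\setminus S_0$ carries at least half of the trace, and some $v\in Q\setminus S_0$ satisfies

$$(N^{2s})_{vv}\ge(1-\gamma)^{4s}\frac{h_v}{4A}\ge\kappa^{2s}.\tag{11}$$

The last step uses $h_v>\theta/4\ge A/(10r)$, which follows from Lemma 2.

*A vector of small support.* Let $z_a=N^a1_{\{v\}}$. The Euclidean norms $\|z_a\|$ are non-increasing, with $\|z_0\|=1$ and $\|z_s\|\ge\kappa^s$. Hence $\|z_{a+1}\|\ge\kappa\|z_a\|$ for some $a<s$. Put

$$z=\frac{z_a}{\|z_a\|}+\frac{z_{a+1}}{\|z_{a+1}\|},\qquad y_i=\frac{z(i)}{\sqrt{h_i}},\qquad H=\sum_ih_iy_i.$$

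Then $y\ge0$ and $\sum h_iy_i^2\le4$. Keeping only the cross terms of $z^TNz$ gives $\sum w_{ij}y_iy_j\ge2\kappa$. Each $z_a$ satisfies $\sum_i\sqrt{h_i}\,z_a(i)=\sqrt{h_v}$, so (11) yields

$$H^2\le4h_v/\|z_s\|^2\le16A(1-\gamma)^{-4s}.$$

Set to zero all entries of $y$ that are smaller than $\kappa/(2H)$. This lowers $\sum w_{ij}y_iy_j$ by at most $\kappa$. The remaining support has $\sum h_i\le2H^2/\kappa$. Its volume is thus at most $8H^2/\kappa$, which is within the stated bound.

*A level set.* For the truncated vector, the Cauchy–Schwarz inequality gives

$$\kappa^2\le\sum_{i,j}w_{ij}\min(y_i^2,y_j^2)\cdot\sum_{i,j}w_{ij}\max(y_i^2,y_j^2)\le8\sum_{i,j}w_{ij}\min(y_i^2,y_j^2).$$

The sets $U_\tau=\{i:y_i^2>\tau\}$ therefore satisfy

$$\int_0^\infty w(U_\tau)\,d\tau\ge\kappa^2/8,\qquad\int_0^\infty\mathrm{vol}(U_\tau)\,d\tau=\sum_id_iy_i^2\le16.$$

One of the at most $n$ non-empty sets $U_\tau$ has the required ratio. □

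### 3.5 Solution Bound

For small $\delta>0$, define

$$\Lambda=\ln(1/\delta),\qquad y_0=2\ln\Lambda-\ln\ln\Lambda,\qquad\alpha(\delta)=2-\frac{2y_0}{\Lambda}.$$

The value $y_0$ is chosen so that $\psi(y_0)=\Theta(1/\Lambda)$. Our main result is the following.

**THEOREM 1.** *There are absolute constants $c,C,\delta_0>0$ and a randomized polynomial-time algorithm with the following guarantee. Given any symmetric non-negative $D$ and $1\le k<n$, it returns a batch $\widetilde m$ of exactly $k$ samples with $f(\widetilde m)\le f(\widehat m)$. Each of the following bounds holds with probability at least $1-2^{-n}$.*

*(a) If $0<\delta\le\delta_0$ and $f(m^*)\ge\delta\|D\|_1$, then*

$$f(\widetilde m)\le\Big(2-\frac{4\ln\Lambda-2\ln\ln\Lambda-C}{\Lambda}\Big)f(m^*).$$

*(b) For every input, with $r=\min(k,n-k)$,*

$$f(\widetilde m)\le\Big(2-c\,\frac{\ln\ln(r+2)}{\sqrt{\ln(r+2)}}\Big)f(m^*).$$

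*The algorithm is not given $\delta$, and $\delta$ may depend on $n$.*

PROOF. The algorithm returns the best of several candidates (Algorithm 1). They include $S_0$ and all sets of size $n-k$ with $|S\setminus S_0|\le21$. By Lemma 2, these give ratio 1.9 on non-critical instances, which suffices when $c$ and $\delta_0$ are small. Assume that the instance is critical. We first obtain each bound in expectation.

*Part (b).* Let $\ell=\ell_0+\ln r$ for a large absolute constant $\ell_0$, and set

$$\gamma=\frac{\ln\ell}{100\sqrt\ell},\qquad s=\Big\lceil\frac{10\ell}{\ln\ell}\Big\rceil,\qquad L=\sqrt\ell.\tag{12}$$

If $\epsilon\ge\gamma/10$, then $f(S_0)\le2f^*/(1+\epsilon)\le(2-\gamma/10)f^*$, as required.

Suppose $\epsilon<\gamma/10$, so that $\sum d_{ij}X_{ij}\ge0.9B$. By (5), the pairs with $\rho_{ij}<1-\gamma$ contribute at most $0.1B$ to this sum. The pairs inside $S_0$ contribute at most $D(S_0)\le0.1B$. Hence the level packing satisfies

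$$\sum_a\lambda_aw(V_a)\ge\sum_{i,j}w_{ij}X_{ij}\ge0.7B,\qquad\sum_a\lambda_a\mathrm{vol}(V_a)=B.$$

For each $V_a$, repeatedly apply Lemma 5 and remove the set found, until the remainder $Q$ has $w(Q)\le\mathrm{vol}(Q)/2$. The disjoint sets $U$ removed from $V_a$ satisfy

$$2\sum_U\mathrm{vol}(U)\ge w(V_a)-\mathrm{vol}(V_a)/2.$$

Give each of them weight $\lambda_a$. Together they form a new packing of at most $n^2$ sets, with total weighted volume at least $0.1B$. By Lemma 5, this packing has

$$\sum_{i,j}w_{ij}\lambda_{ij}\ge\kappa^2B/1280.$$

For large $\ell_0$ we have $40r\le e^\ell$ and $\kappa^2\ge\ell^{-1/10}/2$. The width is at most $e^LA$, because

$$\ln\big(128\,\kappa^{-1}(1-\gamma)^{-4s}\big)\le8\gamma s+O(\ln\ell)=0.8\sqrt\ell+O(\ln\ell)\le L.$$

Whenever $w_{ij}>0$, (7) gives $\psi(L(1-\rho_{ij}))\ge e^{-L\gamma}=\ell^{-1/100}$. Lemma 4 now yields

$$\mathbb Ef(S)\le\big(2+\ell^{-1}-\Omega(\ell^{-0.11})\big)B\le(2-\gamma)f^*.$$

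*Part (a).* If $\Lambda>\ln n$, the improvement over 2 in part (b) is $\Omega(\Lambda^{-1/2})$. For small $\delta_0$ this implies (a). So assume $\Lambda\le\ln n$.

If $\epsilon\ge y_0/\Lambda$, then

$$f(S_0)/f^*\le2/(1+y_0/\Lambda)\le\alpha(\delta)+O(1/\Lambda).$$

Otherwise write $\epsilon\Lambda=y_0-z$ with $0<z\le y_0$, and put $L=\lceil\Lambda\rceil+1$. The level packing has width at most $\|D\|_1\le2A/\delta\le e^LA$. We use $\lambda_{ij}\ge X_{ij}$, then Jensen's inequality with (5), to obtain

$$\sum_{i,j}d_{ij}\lambda_{ij}\psi\big(L(1-\rho_{ij})\big)\ge(1-\epsilon)B\,\psi\Big(\frac{L\epsilon}{1-\epsilon}\Big).$$

Since $\epsilon=O(\ln\Lambda/\Lambda)$, the argument of $\psi$ is at most $y_0-z+1$. By (7), the right side is $\Omega(Be^{z/2}\psi(y_0))=\Omega(Be^{z/2}/\Lambda)$. Lemmas 1 and 4 give, for an absolute constant $c_2>0$,

$$\frac{\mathbb Ef(S)}{f^*}\le\frac{2+L^{-2}-2c_2e^{z/2}/\Lambda}{1+\epsilon}\le2-2\epsilon-\frac{c_2e^{z/2}}{\Lambda}+O\Big(\frac1\Lambda\Big)=\alpha(\delta)+\frac{2z-c_2e^{z/2}+O(1)}{\Lambda}.$$

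The function $2z-c_2e^{z/2}$ is bounded above, which proves (a) in expectation.

*Amplification.* Suppose $\mathbb Ef(S)\le\alpha f^*$ with $\alpha\le2$, and let $0<\xi\le1$. By Markov's inequality, $f(S)\le(\alpha+\xi)f^*$ with probability at least $\xi/3$. Take $\xi=1/\Lambda$ in (a) and $\xi=\gamma/2$ in (b). Both values are $\Omega(1/n)$, so $O(n^2)$ independent draws reduce the failure probability to $2^{-n}$.

Every use of Lemma 4 has $e^L=O(n)$, so the running time is polynomial. □

**Algorithm 1** Batch selection below the factor two

**Require:** Score matrix $D$ and batch size $k$

1. Compute $S_0$. If $A=0$, return its complement.
2. List all sets $S$ of size $n-k$ with $|S\setminus S_0|\le21$.
3. Solve (3) and form the level packing.
4. For each integer $L\in[L_0,\ln n+2]$ with $e^LA\ge\|D\|_1$, add $O(n^2)$ draws from Lemma 4 to the list.
5. Refine the packing by Lemma 5 with the parameters (12), and add $O(n^2)$ draws from Lemma 4.
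6. Return the complement of the listed set with the smallest loss.

The algorithm does not need to test criticality. A step that cannot be carried out on a non-critical instance is skipped.

## 4. OPTIMALITY OF THE BOUND

### 4.1 Hypothesis and Tools

We identify a regular weighted graph on a vertex set $W$ with its symmetric stochastic matrix $G$. Means, norms and inner products on $W$ use the uniform probability measure.

**Small-Set Expansion Hypothesis [12]:** For every $\eta>0$ there is $\zeta>0$ such that it is NP-hard to distinguish the following two cases for a regular graph $G$.

- YES: some set $Z$ of density $\zeta$ has $\langle1_Z,G1_Z\rangle\ge(1-\eta)\zeta$.
- NO: every set $Z$ of density $\zeta$ has $\langle1_Z,G1_Z\rangle\le\eta\zeta$.

We may assume that $\zeta|W|$ is an integer and at least 2.

**Noise Stability:** Give $\{0,1\}^R$ the product measure with $\Pr[z_i=1]=\beta$. A $\rho$-correlated copy $z'$ of $z$ keeps each coordinate with probability $\rho$ and resamples it otherwise. In the orthonormal Fourier basis of this measure, put

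$$\mathrm{Stab}_\rho(F)=\mathbb E\,F(z)F(z'),\qquad\mathrm{Inf}_i^{\le K}(F)=\sum_{J\ni i,\ |J|\le K}\widehat F(J)^2.$$

Let $\Gamma_\rho(\mu)=\Pr[g_1\ge t,\ g_2\ge t]$, where $\bar\Phi(t)=\mu$ and $g_1,g_2$ are standard normals with correlation $\rho$. This function is 2-Lipschitz in $\mu$. We use the Majority Is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz [11, Theorem 4.4]:

> For all $\beta,\rho\in(0,1)$ and $\xi>0$ there are $K\ge1$ and $\tau>0$, independent of $R$, such that every $F:\{0,1\}^R\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le K}(F)\le\tau$ satisfies $\mathrm{Stab}_\rho(F)\le\Gamma_\rho(\mathbb EF)+\xi$.

**LEMMA 6.** *In the NO case with $\eta\le1$, let $h:W\to[0,1]$ have $\mathbb Eh\le M\zeta$, where $M\ge1$. Then $\|Gh\|^2\le10M^2\eta^{1/3}\zeta$.*

PROOF. A set $U$ of density at most $M'\zeta$, with $M'\ge1$, satisfies $\langle1_U,G1_U\rangle\le2M'^2\eta\zeta$. If its density is at most $\zeta$, this follows by enlarging $U$. Otherwise, a random subset of $U$ of density $\zeta$ contains each pair of $U$ with probability at least $1/(2M'^2)$.

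Apply this to $U=\{h>\eta^{1/3}\}\cup\{Gh>\eta^{1/3}\}$, with $M'=2M\eta^{-1/3}$. The quantity $\|Gh\|^2$ is the mean of $(Gh)(u)h(v)$ over a random edge $(u,v)$. Edges inside $U$ contribute at most $8M^2\eta^{1/3}\zeta$. The other edges contribute at most $2\eta^{1/3}M\zeta$. □

### 4.2 The Matching Lower Bound

**THEOREM 2.** *Assume SSEH. There is an absolute constant $C'$ such that, for every sufficiently small fixed $\delta>0$, it is NP-hard to approximate $f(m^*)$ within the factor*

$$2-\frac{4\ln\Lambda-2\ln\ln\Lambda+C'}{\Lambda}.$$

*This holds even when $f(m^*)\ge\delta\|D\|_1$ and all column sums of $D$ are equal.*

PROOF. *Parameters.* We choose the following constants, in this order.

1. Take a rational $\rho$ with $y_0\le(1-\rho)\Lambda\le y_0+1$. Put $\gamma=1/\lceil\Lambda\rceil$ and $\xi=\delta/\Lambda$.
2. Take $0<\beta\le\xi^2$ with $1/\beta$ an integer. Let $K,\tau$ be given by the quoted theorem for $\beta,\rho,\xi$.
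3. Take $0<\eta\le\gamma$ with $10K^2\eta^{1/3}\le\xi\beta\gamma^2\tau^2$. Let $\zeta$ be given by SSEH.
4. Let $R$ be the least integer with $\mu:=1-(1-\beta\zeta)^R\ge\delta$.

Then $\mu\le\delta+\beta\le2\delta$. Since $\beta\le\mu\le\beta\zeta R\le-\ln(1-\mu)\le1$, we also have

$$1\le\zeta R\le1/\beta.\tag{13}$$

*Construction.* Given $G$, let $\widetilde G$ be the walk that takes a step of $G$ with probability $1-\gamma$ and jumps to a uniform vertex otherwise.

The samples are the pairs $(b,y)\in W^R\times\{1,\dots,1/\beta\}^R$, and $n$ is their number. The *type* of a sample is the multiset $\{b_i:y_i=1\}$. For $z\in\{0,1\}^R$, let $[b,z]$ denote the multiset $\{b_i:z_i=1\}$. Let $D$ be the distribution of the ordered pair of samples generated as follows.

1. Draw $a\in W^R$ uniformly. Obtain $b$ and $b'$ from $a$ by independent steps of $\widetilde G$ in every coordinate.
2. Independently draw a $\beta$-biased $z$ and a $\rho$-correlated copy $z'$.
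3. Output independent uniform samples of types $[b,z]$ and $[b',z']$.

The matrix $D$ is symmetric and computable in polynomial time. Each output sample is uniform, so every column sum is $1/n$ and $\|D\|_1=1$.

Set $k=(1-\mu)n$, which is an integer because $\zeta|W|$ and $1/\beta$ are. Every rejected set $S$ then has $f(S)=2\mu-D(S)\ge\mu\ge\delta$.

*YES case.* Let $S$ consist of the samples whose type meets $Z$. It has size $\mu n$.

Condition on $i$ being the first coordinate with $b_i\in Z$ and $z_i=1$. Then $z'_i=1$ with probability at least $\rho$. Independently, $b'_i\in Z$ with probability

$$\|\widetilde G1_Z\|^2/\zeta\ge\big(\langle1_Z,\widetilde G1_Z\rangle/\zeta\big)^2\ge(1-\gamma)^4.$$

Thus $D(S)\ge\rho(1-\gamma)^4\mu$, and

$$f^*\le\big(1+y_0/\Lambda+O(1/\Lambda)\big)\mu.\tag{14}$$

*NO case.* Fix any set $S$ of size $\mu n$. Let $F(b,z)$ be the fraction of the samples of type $[b,z]$ that lie in $S$. Put

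$$F_a(z)=\mathbb E_b[F(b,z)\mid a],\qquad\mu_a=\mathbb E_zF_a(z).$$

Then $\mathbb E_a\mu_a=\mu$ and $D(S)=\mathbb E_a\mathrm{Stab}_\rho(F_a)$.

We first show that $\mu_a$ is concentrated. Expand $F_a(z)=\sum_\chi c_\chi(z)\chi(a)$ in a product orthonormal basis on $W^R$ that contains the constant function. For fixed $z$, the value $F_a(z)$ depends only on those $a_i$ with $z_i=1$. So for non-constant $\chi$, the coefficient $c_\chi(z)$ is non-zero with probability at most $\beta$. By Cauchy–Schwarz and Parseval,

$$\mathrm{Var}(\mu_a)=\sum_{\chi\ne1}\big(\mathbb E_zc_\chi(z)\big)^2\le\beta\,\mathbb E_z\sum_\chi c_\chi(z)^2\le\beta.\tag{15}$$

Next we bound the influences. Let $I_i(b)=\mathrm{Inf}_i^{\le K}(F(b,\cdot))\in[0,1]$, so that $\sum_iI_i(b)\le K$. Because types are multisets, permuting the coordinates of $b$ permutes the $I_i(b)$ in the same way.

Fix $i$ and all coordinates of $a$ other than $a_i$. Let $h(v)$ be the expectation of $I_i(b)$ when $b_i$ is set to $v$. Influence is convex in the function, so

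$$\mathrm{Inf}_i^{\le K}(F_a)\le(\widetilde Gh)(a_i).$$

To bound $\mathbb Eh$, take $b_i$ uniform. Condition on the set $J$ of the other coordinates at which the walk jumped, and on the values of $b$ outside $J\cup\{i\}$. The coordinates in $J\cup\{i\}$ are now independent and uniform. By symmetry, the conditional mean of $I_i(b)$ is at most $K/(|J|+1)$. Since $|J|$ is binomial with parameters $R-1$ and $\gamma$, (13) gives

$$\mathbb Eh\le K/(\gamma R)\le(K/\gamma)\zeta.$$

We have $\|\widetilde Gh\|\le\|Gh\|$, because $\mathbb Eh\le\|Gh\|$. Lemma 6, Markov's inequality and a union bound over $i$ therefore yield

$$\Pr_a\Big[\max_i\mathrm{Inf}_i^{\le K}(F_a)>\tau\Big]\le\frac{10K^2\eta^{1/3}\zeta R}{\gamma^2\tau^2}\le\xi.$$

Apply the quoted theorem to every other $a$. With (15), we obtain

$$D(S)\le\mathbb E_a\Gamma_\rho(\mu_a)+2\xi\le\Gamma_\rho(\mu)+2\sqrt\beta+2\xi\le\Gamma_\rho(\mu)+4\mu/\Lambda.$$

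Let $\bar\Phi(t)=\mu$. By (7), $t^2=2\Lambda-O(\ln\Lambda)$, so $t^2(1-\rho)/(1+\rho)\ge y_0-1$ for small $\delta$. By (7) and (8), $\Gamma_\rho(\mu)=O(\mu\psi(y_0))=O(\mu/\Lambda)$. Hence

$$f^*\ge\big(2-O(1/\Lambda)\big)\mu.\tag{16}$$

The ratio of the bounds (16) and (14) is at least $2-2y_0/\Lambda-O(1/\Lambda)$, which proves the theorem. □

## 5. CONCLUSION AND FUTURE WORK

We replaced the factor 2 of BatchRank by a smaller ratio for every symmetric non-negative score matrix, while keeping the batch size exact. Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best randomized polynomial-time ratio at relative loss at least $\delta$ is $\alpha(\delta)\pm O(1/\ln(1/\delta))$.

We do not know whether the dependence on $r$ in Theorem 1(b) is optimal. Our hard instances are general score matrices, so better ratios remain possible for matrices built from a particular kernel. A deterministic or practically fast algorithm with the same guarantees would also be of interest.
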